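# Self-Truncation and Metastability in Heavy-Tailed Reaction–Diffusion Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how a bistable reaction–diffusion equation changes phase under spatially local heavy-tailed noise that is not truncated. The principle of a single big jump fails, because diffusion and superlinear damping together clip every jump at an intrinsic threshold $b$. For weak noise we prove an Eyring–Kramers law in which the transition takes $\mathcal J$ big jumps, and we show that $\mathcal J\sim r/b$ for a width $r$ of the basin. For one-dimensional Lévy white noise and damping $|u|^{p-1}u$, the number $\mathcal J$ diverges like $(3-p)^{-1/2}$ at the Allen–Cahn exponent. From that exponent on, $\alpha$-stable noise of fixed intensity and vanishing correlation length obeys the *Gaussian* Freidlin–Wentzell theorem and the Arrhenius law, at a temperature that we identify. This holds in every dimension under a condition on $(p,\alpha)$, which we show is sharp in dimensions one and two.

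## 1 Introduction

Under light-tailed noise, a gradient system leaves a potential well through the cooperation of many small perturbations, after a time that is exponential in the height of the barrier (Freidlin and Wentzell [1998]). This picture extends to spatially extended systems. Faris and Jona-Lasinio [1982] established it for the Allen–Cahn equation with Gaussian space-time white noise, and Hairer and Weber [2015] obtained the large deviations in dimensions two and three. For the Eyring–Kramers prefactor, see Berglund and Gentz [2013] and Brooks and Di Gesù [2026].

Under regularly varying noise, the exit is typically caused by one big jump (Imkeller and Pavlyukevich [2006]). Wang et al. [2022] and Wang and Rhee [2023a,b, 2026] discovered that a hierarchy appears once each step is clipped at a threshold $b$. Leaving a well of width $r$ then takes $\lceil r/b\rceil$ big jumps, and this integer sets the polynomial order of the exit time. Their theory is finite-dimensional, and the clipping is imposed by the algorithm. For reaction–diffusion equations, the closest results are those of Debussche et al. [2013] and Högele [2019]. They treat function-valued noise and transitions caused by one jump. They do not cover white noise, nor give the transition time when no single jump can change the phase.

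In this article, we show that for spatially local noise the equation does the clipping itself. Specifically, we (i) prove a sharp multi-jump Eyring–Kramers law for untruncated noise, including Lévy space-time white noise, (ii) find the asymptotic number of jumps, and (iii) prove that when clipped jumps are frequent, the light-tailed Freidlin–Wentzell and Arrhenius laws hold although the noise has infinite variance. Thus one and the same heavy-tailed equation is governed by the width of the basin under weak noise, and by the height of the barrier under noise of fixed intensity.

Several ingredients come from earlier work. Absorption destroys point masses for $p\ge1+2/d$ (Brezis and Friedman [1983]) and saturates them for smaller $p$ (Brezis et al. [1986]). The logarithmic decay at the critical exponent is due to Gmira and Véron [1984] and Galaktionov et al. [1986]. Proposition 1 is a version of these facts that is uniform in the mass. Gaussian behavior of strongly truncated heavy-tailed sums appears in Chakrabarty and Samorodnitsky [2012]. We use the variational formula of Budhiraja et al. [2011], split controls as in Budhiraja et al. [2016], and subtract a nonlinear analogue of the Da Prato and Debussche [2003] term. The regeneration in the proof of Theorem 2 follows the idea of asymptotic atoms of Wang and Rhee [2023a].

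Section 2 introduces the model and states the large deviation principle. Section 3 states the results on transition times, the approximation principle behind them, and their implications. All proofs are in Appendices A–E.

## 2 Sample-Path Large Deviations

Let $\mathbb T=(\mathbb R/L\mathbb Z)^d$ and $Q_T=[0,T]\times\mathbb T$. We write $\|\cdot\|_q$ and $\|\cdot\|_{q,T}$ for the norms of $L^q=L^q(\mathbb T)$ and $L^q(Q_T)$. For $p>1$, set
$$F(u)=|u|^{p-1}u,\qquad f(u)=u-F(u)+h,\qquad \beta=2/(p-1),$$
where $h$ is such that $f$ has three simple zeros $m_-<m_0<m_+$.

Let $\rho$ be a smooth probability density supported in the unit ball, and let $\rho_\epsilon=\epsilon^{-d}\rho(\cdot/\epsilon)$. Let $\nu$ be a symmetric Lévy measure on $\mathbb R$, with tail $H(x)=\nu(|z|>x)$, and let $\nu^\eta$ be its image under $z\mapsto\eta z$. The main example is the stable measure $\nu_\alpha(dz)=\frac\alpha2|z|^{-1-\alpha}dz$. We study
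$$\partial_tu=\Delta u+f(u)+\sum_i z_i\,\delta_{t_i}(t)\,\rho_\epsilon(x-y_i),\qquad u_0=v\in L^1. \tag{1}$$
The *kicks* $(t_i,y_i,z_i)$ form a Poisson process of intensity $dt\,dy\,\nu^\eta(dz)$, and small kicks are summed symmetrically. When $d=1$ and $p<3$, we also allow $\epsilon=0$, with $\rho_0=\delta_0$. This is Lévy space-time white noise. Solutions are constructed in Appendix A.

To isolate one kick, let $S_z$ solve $\partial_tS=\Delta S-F(S)$ on $\mathbb T$ with $S_z(0)=z\rho_\epsilon$. Let $M_z(t)=\int S_z(t)$ be its surviving mass.

**Proposition 1 (Self-truncation).** *Let $p\ge3$. There are a threshold $b=b(\epsilon)$ and an odd, continuous, nondecreasing function $\varphi$ with $\varphi'(0)=\varphi(\infty)=1$ such that, for each $t>0$,*
$$M_z(t)=(1+o(1))\,b\,\varphi(z/b)\qquad\text{as }\epsilon\downarrow0,\text{ uniformly in }z\neq0.$$
*In the critical case $(d,p)=(1,3)$,*
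$$b=\Big(\frac{\sqrt3\,\pi}{\log(1/\epsilon)}\Big)^{1/2},\qquad\varphi(\zeta)=\frac{\zeta}{\sqrt{1+\zeta^2}}.$$
*Otherwise $b=c_*\epsilon^{d-\beta}$ with $c_*=c_*(d,p,\rho)\in(0,\infty)$.*

Define the *temperature* as the variance of the clipped noise,
$$\Theta=\int b^2\varphi(z/b)^2\,\nu^\eta(dz). \tag{2}$$

**Assumption 1.** *We have $p\ge3$ and $\epsilon\downarrow0$, while $\eta=\eta(\epsilon)$ stays bounded and $\Theta/b\to\infty$. Moreover, $\sup_{x>0}x^\alpha H(x)<\infty$ for some $\alpha\in(1,2)$ with*
$$\alpha(d-\beta)<d. \tag{3}$$

The tail bound gives $\Theta=O(b^{2-\alpha})\to0$. For $\nu=\nu_\alpha$ we have $\Theta=\eta^\alpha b^{2-\alpha}\int\varphi^2d\nu_\alpha$, so any constant $\eta$ is allowed. For the Allen–Cahn equation ($p=3$), condition (3) holds for all $\alpha\in(1,2)$ if $d\le2$, and reads $\alpha<d/(d-1)$ if $d\ge3$.

Let $\Gamma_v(g)$ be the solution of $\partial_t\xi=\Delta\xi+f(\xi)+g$ with $\xi_0=v$. Set $I_v(\xi)=\frac12\|g\|_{2,T}^2$ if $\xi=\Gamma_v(g)$ with $g\in L^2(Q_T)$, and $I_v(\xi)=\infty$ otherwise.

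**Theorem 1.** *Let Assumption 1 hold. The sublevel sets of $I_v$ are compact in $L^1(Q_T)$. Given $T,a,\delta,\gamma>0$, the following bounds hold for all small $\epsilon$, simultaneously for all $v\in L^1$:*
$$\mathbf P_v\big(\|u-\xi\|_{1,T}<\delta\big)\ge e^{-(I_v(\xi)+\gamma)/\Theta}\qquad\text{whenever }I_v(\xi)\le a,$$
$$\mathbf P_v\Big(\inf_{I_v(\xi)\le a}\|u-\xi\|_{1,T}\ge\delta\Big)\le e^{-(a-\gamma)/\Theta}.$$

The rate function is that of Gaussian space-time white noise, and the jump law enters only through $\Theta$. The cause is the nonlinearity. With constant $\eta$, the noise in (1) does not even tend to zero.

## 3 First Exit Analysis

Let $\Phi_tv=\Gamma_v(0)_t$ be the deterministic flow, and let $\mathcal B_\pm\subset L^1$ be the basins of $m_\pm$. Fix $\varrho>0$ so small that $\Phi_1v\ge(m_0+m_+)/2$ whenever $\|v-m_+\|_1\le2\varrho$. We study the transition time
$$\tau=\min\{n\in\mathbb N:\ \|u_n-m_+\|_1<\varrho\}.$$

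A finite set of kicks, or a control $g$ of bounded time support, *switches* if the solution started at $m_-$ and driven by it alone converges to $m_+$. Define
$$\mathcal J=\min\{k:\text{ some }k\text{ kicks switch}\},\qquad r=\inf\Big\{\iint|g|:\ g\text{ switches}\Big\}.$$
The kicks here may be arbitrarily large. The number $r$ is the width of the basin.

The integer $\mathcal J$ is finite (Appendix D) and, by comparison, nonincreasing in $h$. The last condition below therefore excludes only isolated values of $h$. It corresponds to the condition $r/b\notin\mathbb Z$ of Wang and Rhee [2023a].

**Assumption 2.** *Either $\epsilon>0$ is fixed, with $d\ge1$ and $p>1$ arbitrary, or $\epsilon=0$, $d=1$ and $1<p<3$. The tail $H$ is regularly varying at infinity with index $-\alpha<0$. Lastly, $\mathcal J$ is constant near $h$.*

Let $\lambda=H(1/\eta)$. On configurations $\omega=(t_i,y_i,z_i)_{i\le\mathcal J}$ with $0=t_1<\dots<t_{\mathcal J}$, define
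$$\mathbf C(d\omega)=dt_2\cdots dt_{\mathcal J}\prod_{i\le\mathcal J}dy_i\,\nu_\alpha(dz_i),\qquad C^*=\mathbf C(\omega\text{ switches}).$$

**Theorem 2 (Eyring–Kramers law).** *Let Assumption 2 hold. Then $0<C^*<\infty$. For every $v\in\mathcal B_-$ and $t\ge0$, as $\eta\downarrow0$,*
$$\mathbf P_v\big(C^*\lambda^{\mathcal J}\tau>t\big)\to e^{-t},\qquad C^*\lambda^{\mathcal J}\,\mathbf E_v\tau\to1.$$

**Theorem 3 (Number of jumps).**

1. *If $p\ge3$, then $0<r<\infty$ and $\mathcal J\sim r/b$ as $\epsilon\downarrow0$.*
2. *If $d=1$, $\epsilon=0$, $2\le p<3$ and $|h|\le1/8$, then $c\le\mathcal J\sqrt{3-p}\le C$, where $c,C>0$ depend only on $L$.*

Next, let $\mathcal E(v)=\int\frac12|\nabla v|^2+U(v)$, where $U'=-f$ and $U(m_-)=0$, and set $\mathcal E=\infty$ outside $H^1\cap L^{p+1}$. The barrier height $\mathcal H$ is the infimum of $\sup\mathcal E$ over $L^1$-continuous paths from $m_-$ to $m_+$.

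**Theorem 4 (Arrhenius law).** *Let Assumption 1 hold, and let $v\in\mathcal B_-$. Then $\Theta\log\tau\to2\mathcal H$ in probability, and $\Theta\log\mathbf E_v\tau\to2\mathcal H$.*

For example, take $d=1$, $f(u)=u-u^3$, $\nu=\nu_\alpha$ and $L\le2\pi$. Constant paths and Poincaré's inequality give $\mathcal H=L/4$. For fixed $\eta$ and $1<\alpha<2$, Theorem 4 then reads
$$\log\mathbf E_{-1}\tau\sim\frac{L\sin(\pi\alpha/2)}{\pi\alpha\,\eta^\alpha}\Big(\frac{\log(1/\epsilon)}{\sqrt3\,\pi}\Big)^{1-\alpha/2}.$$

### 3.1 General Framework

Theorems 1, 3 and 4 rest on one principle: many kicks act like a control whose density is their mean clipped mass. This remains true when the kick rate is chosen by an adversary who sees the past.

Let $\bar\nu$ be a Lévy measure, and let $\bar N$ be a Poisson process of points $(t,y,z,x')$, $x'>0$, with intensity $dt\,dy\,\bar\nu(dz)\,dx'$. For a predictable function $\phi(t,y,z)\ge0$, let $u^\phi$ solve (1) with the kicks that satisfy $x'\le\phi(t,y,z)$.

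**Proposition 2.** *Let $p\ge3$, and let $\alpha\in(1,2)$ satisfy (3). Let $\bar\nu=\bar\nu_\epsilon$ be symmetric with $\bar\nu(|z|>x)\le C_0x^{-\alpha}$ for all $x>0$, and define $\Theta$ by (2) with $\bar\nu$ in place of $\nu^\eta$. For predictable $\psi$ with $|\psi|\le1$ and $\Theta\int_{Q_T}\int\psi^2d\bar\nu\le C_0$ almost surely, set*
$$g(t,y)=\int b\,\varphi(z/b)\,\psi(t,y,z)\,\bar\nu(dz).$$
*Then, as $\epsilon\downarrow0$,*
$$\sup_{v,\psi}\mathbf E\|u^{1+\psi}-\Gamma_v(g)\|_{1,T}\to0,\qquad\sup_v\sup_{t\le T}\mathbf E\|u^1_t-\Phi_tv\|_1\to0.$$

The proof subtracts from $u$ the sum of the nonlinear profiles $S_{z_i}$. What remains involves only interactions of a kick with other kicks or with the background, and low moments control these. For Theorem 1, the kicks exceeding the rate $1+\psi$ are removed one by one. Each moves the path by $O(b)$, whatever its size and whatever the other kicks do.

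### 3.2 Implications for Width and Height

The link between heavy tails and wide minima rests on lifetimes being set by width. Equation (1) describes a continuum of diffusively coupled gradient descents. For it, Theorems 2 and 3 give the lifetime $\lambda^{-(1+o(1))r/b}$ with no clipping rule at all. Theorem 4 shows that width stops being the relevant quantity when $\Theta\gg b$.

Beyond condition (3), the two phases merge. Hairer et al. [2012] found a similar collapse for two-dimensional Gaussian white noise.

**Proposition 3.** *Let $p\ge3$, $\nu=\nu_\alpha$ with $1<\alpha<2$, and let $\eta$ be fixed. If $d<\alpha(d-\beta)\le d+2$, then any two solutions driven by the same noise satisfy $\mathbf E\|u_t-u'_t\|_1\to0$ as $\epsilon\downarrow0$, for each $t>0$.*

The upper restriction is automatic for $d\le2$, and for $p=3$ with $d\le4$. For $\alpha$-stable white noise in dimension one, with $1<\alpha<2$, we obtain three phases.

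| Damping exponent | Behavior |
|---|---|
| $1<p<3$ | $\mathcal J$ big jumps; lifetime of order $\eta^{-\alpha\mathcal J}$ as $\eta\downarrow0$ |
| $3\le p<\frac{3\alpha-1}{\alpha-1}$ | Freidlin–Wentzell and Arrhenius laws as $\epsilon\downarrow0$ |
| $p>\frac{3\alpha-1}{\alpha-1}$ | no bistability as $\epsilon\downarrow0$ |

We do not treat equality in (3), the crossover $\Theta\asymp b$, asymmetric noise, or the prefactor in Theorem 4.

## A Preliminaries

Constants may depend on $T$ and on the fixed parameters, but never on the initial state.

**Solutions.** For $Y\in L^p(Q_T)$, $g\in L^1(Q_T)$ and $v\in L^1$, consider $u=Y+w$, where $w\in C([0,T];L^1)\cap L^p(Q_T)$ is a mild solution of
$$(\partial_t-\Delta)w=f(w+Y)+g,\qquad w_0=v.$$
We use Kato's inequality $(\partial_t-\Delta)k_+\le\mathbb I_{k>0}(\partial_t-\Delta)k$ and the bound $F(x+k)-F(x)\ge2^{1-p}k^p$ for $k\ge0$. For two solutions, they give
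$$\sup_{t\le T}\|w_t-w'_t\|_1+\|w-w'\|_{p,T}^p\le C\|v-v'\|_1+C\big\|g-g'+f(u'+Y-Y')-f(u')\big\|_{1,T}. \tag{4}$$
With $u'\equiv m_-$, this is an a priori bound. Approximation by smooth data then yields existence, uniqueness, and continuity in $(Y,g,v)$.

The solution of (1) is the one with $g=0$ and
$$Y_t=\sum_{t_i\le t}z_ie^{(t-t_i)\Delta}\rho_\epsilon(\cdot-y_i).$$
The series converges in $L^{p\vee2}(Q_T)$, since this space has type 2 and contains the kernel. For $\epsilon=0$, this is where $p<3$ is needed. The sequence $(u_n)$ is a Markov chain in $L^1$. For $\epsilon>0$, the process $u$ is càdlàg and strong Markov in $L^1$. The bounds below pass to $\epsilon=0$ by continuity.

**Comparison.** By Kato's inequality, solutions with the same $Y$ are monotone in $(v,g)$, and
$$|u_t-u'_t|\le e^te^{t\Delta}|v-v'|+\int_0^te^{t-s}e^{(t-s)\Delta}|g_s-g'_s|\,ds. \tag{5}$$
If $g=g'$, then $k=|u-u'|$ satisfies $(\partial_t-\Delta)k\le k-2^{1-p}k^p$. So $e^{-t}k/2$ is a subsolution of the equation for $S$. Hence adding a kick $(t_1,y,z)$ to any configuration moves $u_{t_1+t}$ in the direction of $z$, by at most
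$$e^t\min\big\{|z|e^{t\Delta}\rho_\epsilon,\ 2|S_z(t)|\big\}(\cdot-y). \tag{6}$$

Comparison with ordinary differential equations gives
$$|\Gamma_v(g)_t|\le C_Kt^{-1/(p-1)}\qquad\text{if }|g|\le K,\ t\le T. \tag{7}$$
It also gives $m_--o(1)\le\Phi_tv\le m_++o(1)$ as $t\to\infty$, uniformly in $v$. By parabolic regularity, $\Phi_t(L^1)$ is relatively compact in $C^2$ for $t>0$. The basins are open, $\mathcal B_+$ is an increasing set, and $\mathcal B_-$ is a decreasing set. If $K\subset\mathcal B_-$ is compact, then $\Phi_tv\to m_-$ uniformly over all $v$ lying below an element of $K$.

The next lemma is a property of strongly monotone flows (Hirsch [1988]). We prove it by the sliding method of Berestycki and Nirenberg [1991].

**Lemma 1.** *If $v\notin\mathcal B_-$, $v'\ge v$ and $v'\ne v$, then $v'\in\mathcal B_+$.*

*Proof.* The strong maximum principle gives $\Phi_1v'>\Phi_1v$. So $\Phi_1v'\ge\Phi_1v(\cdot+y)$ for all $y$ in a ball $B$ around $0$. Since $\mathcal E$ is a strict Lyapunov function, every limit point $(e,e')$ of $(\Phi_tv,\Phi_tv')$ is a pair of equilibria. It satisfies $e\neq m_-$ and $e'\ge e(\cdot+y)$ for $y\in B$.

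We claim that $\min e'\ge\max e$. The closed set $\{y:e'\ge e(\cdot+y)\}$ is also open, and hence equals $\mathbb T$, unless the graphs touch for one of its points. In that case they coincide, by the strong maximum principle. Then $\int e=\int e'$, so $e'=e(\cdot+y)$ for all $y\in B$, and $e=e'$ is constant. This proves the claim.

Equilibria take values in $[m_-,m_+]$ and satisfy $\int f(e)=0$. An equilibrium lying on one side of $m_0$ is therefore constant. It follows that $\max e\ge m_0$, and that either $e'=m_+$ or $e=e'=m_0$. If the latter held for every limit point, both solutions would converge uniformly to $m_0$. This is impossible, because $f'(m_0)>0$ would make the positive quantity $\int(\Phi_tv'-\Phi_tv)$ eventually increasing. ∎

**Lemma 2.** *If $g_n,g'_n$ are bounded in $L^2(Q_T)$ and $g_n-g'_n\to0$ weakly, then $\|\Gamma_{v_n}(g_n)-\Gamma_{v_n}(g'_n)\|_{1,T}\to0$ for any $v_n\in L^1$.*

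*Proof.* By (5), switching off the controls on $[0,t_1]$ causes an error $O(\sqrt{t_1})$. Restarting at $t_1$ and passing to a subsequence, we may thus assume that $v_n\to v$ in $C(\mathbb T)$ and that $g_n,g_n'\to g$ weakly.

Testing the equation with $\xi_n=\Gamma_{v_n}(g_n)$ bounds $\xi_n$ in $L^{p+1}(Q_T)$. So $f(\xi_n)+g_n$ is bounded in $L^{1+1/p}(Q_T)$, where heat convolution is compact. A subsequence of $\xi_n$ converges in $L^1(Q_T)$ and almost everywhere. By uniform integrability and uniqueness, its limit is $\Gamma_v(g)$. The same applies to $g_n'$. ∎

## B Proof of Proposition 1

Take $z>0$. Set $s=\epsilon$ in the critical case and $s=\epsilon^2$ otherwise. We will also prove that
$$M_z(s)\le C(z\wedge b),\qquad\sup_z\int_0^tM_z\le Ctb+o(b). \tag{8}$$

**Step 1: Reduction to $\mathbb R^d$.** Let $\tilde S_z$ be the solution on $\mathbb R^d$, with mass $\mu(t)$. Its periodization is a supersolution on $\mathbb T$. So $M_z\le\mu$, and $S_z\le\tilde S_z+Cz$ on $[0,T]\times[-L/2,L/2]^d$. Now $z-M_z(t)=\int_0^t\int S_z^p$ and $z-\mu(t)=\int_0^t\int\tilde S_z^p\le z$. Minkowski's inequality therefore gives $M_z(t)=\mu(t)-o(z)$ as $z\to0$, uniformly in small $\epsilon$.

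By scaling, $\tilde S_z(t,x)=\epsilon^{-\beta}\Sigma_\zeta(t/\epsilon^2,x/\epsilon)$, where $\zeta=z\epsilon^{\beta-d}$ and $\Sigma_\zeta$ starts from $\zeta\rho$. Uniformly in $\zeta$, we have $\Sigma_\zeta\le Ct^{-1/(p-1)}$.

For a unit vector $e$, compare $\Sigma_\zeta$ with the stationary solution $C(x\cdot e-1)^{-\beta}$ on $\{x\cdot e>1\}$, and then with the heat equation on $\{x\cdot e>2\}$. This gives
$$\Sigma_\zeta(t,x)\le Ce^{-(|x|-2)^2/4t}\qquad(|x|\ge2). \tag{9}$$
Thus $\int\Sigma_\zeta(t)\le Ct^{-1/(p-1)}$ for $t\le1$, and $\int|x|^2\Sigma_\zeta(1)\le C$.

**Step 2: The non-critical case.** Step 1 gives (8). Heat kernel bounds give $\int\Sigma_\zeta(t)^p\le C\zeta^p(1+t)^{-d(p-1)/2}$, and for $t\ge2$ the same holds with $\zeta$ replaced by $1$. Here $d(p-1)/2>1$. So $\int\Sigma_\zeta(t)$ converges as $t\to\infty$, uniformly in $\zeta$, to a limit satisfying
$$\zeta-C\zeta^p\le\bar\varphi(\zeta)\le\zeta\wedge C.$$
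By comparison and $L^1$-contraction, $\bar\varphi$ is nondecreasing and Lipschitz. Put $c_*=\sup\bar\varphi$ and $\varphi(\zeta)=\bar\varphi(c_*\zeta)/c_*$. Then, for fixed $t,\zeta>0$,
$$M_{b\zeta}(t)/b\to\varphi(\zeta),\qquad\limsup_{\epsilon\downarrow0}\sup_zM_z(t)/b\le1. \tag{10}$$

**Step 3: A mass bound for $d=1$ and $2\le p\le3$.** Let $\gamma=(p-1)/2$ and
$$A(t)=\int x^2\tilde S_z(t_0)+2\int_{t_0}^t\mu.$$
Then $\int x^2\tilde S_z(t)\le A(t)$, so half of the mass lies in $|x|\le(2A/\mu)^{1/2}$. By Hölder's inequality, $-\mu'=\int\tilde S_z^p\ge c\mu^{1+3\gamma}A^{-\gamma}$. Hence $(\mu^{1-3\gamma})'\ge cA'A^{-\gamma}$. Since $\mu$ decreases,
$$\mu(t)^{1-3\gamma}\ge c\int_0^{2(t-t_0)\mu(t)}(A(t_0)+a)^{-\gamma}\,da,$$
with an absolute constant $c$.

For $p<3$, take $t_0=0$ and $t=1/2$, and let $\epsilon\downarrow0$. We get $\mu(1/2)^{p-1}\le C(3-p)$, and therefore
$$\sup_zM_z(1/2)\le C\sqrt{3-p}\qquad(\epsilon=0). \tag{11}$$

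For $p=3$, take $t_0=\epsilon^2$, so that $A(t_0)\le C\epsilon^2$. Treating the case $\mu(t)\le\epsilon/\sqrt t$ separately, we get
$$\mu(t)\le C\big(\log(t/\epsilon^2)\big)^{-1/2}\qquad(t\ge2\epsilon^2).$$
With Step 1, this proves (8) in the critical case.

**Step 4: The critical constant.** Fix $\delta\in(0,1)$, and let the constants in this paragraph and the next depend on it. By Step 3, for $t\ge\epsilon^{2-\delta}$ and uniformly in $z$,
$$\mu(t)\le Cb,\qquad A(t)\le Cbt,\qquad\tilde S_z(t)^2\le Cb^2/t.$$
Let $t\ge\epsilon^{2-2\delta}$ and $t'=b^2t$, and let $G$ be the heat kernel. Over $[t',t]$, the absorption rate $\tilde S_z^2$ integrates to $O(b^2\log(1/b))$. So $\tilde S_z(t)=(1-O(b))\,G_{t-t'}*\tilde S_z(t')$. Also $\int|x|\tilde S_z(t')\le Cb^2\sqrt t$ and $\|\partial_xG_{t-t'}\|_3\le Ct^{-5/6}$. Hence
$$\|\tilde S_z(t)\|_3=\mu(t)\|G_t\|_3+O(b^2t^{-1/3}).$$

As $\|G_t\|_3^3=1/(4\sqrt3\pi t)$, we obtain $t\mu'=-\mu^3/(4\sqrt3\pi)+O(b^4)$. In terms of $y(\sigma)=\mu(\epsilon^{2-2\sigma})/b$, this is $y'=-y^3/2+O(b)$ for $\sigma\ge\delta$. A fixed $t$ corresponds to $\sigma\to1$, so
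$$\mu(t)/b=y(\delta)\big(1+(1-\delta)y(\delta)^2\big)^{-1/2}+o(1),\qquad\text{uniformly in }z.$$

If $z=b\zeta$, the bound $\tilde S_z\le zG_t*\rho_\epsilon$ gives $0\le\zeta-y(\delta)\le C\zeta^3(\delta+o(1))$, with $C$ independent of $\delta$. Letting $\delta\downarrow0$ proves (10).

**Step 5: Uniformity.** By monotonicity, (10) gives the proposition uniformly on $z\ge\zeta_0b$, for every $\zeta_0>0$. Smaller $z$ are covered by
$$0\le z-M_z(t)\le z^p\|e^{\cdot\Delta}\rho_\epsilon\|_{p,t}^p\le Cz(z/b)^{p-1}.\qquad∎$$

## C Proofs of Proposition 2 and Theorem 1

### C.1 Proof of Proposition 2

Write $u=u^{1+\psi}$. The tail bound gives
$$\int(|z|\wedge b)^qd\bar\nu\le Cb^{q-\alpha}\quad(q\ge2),\qquad\int_{|z|>b}|z|\,d\bar\nu\le Cb^{1-\alpha}.$$
Also $\int(|z|\wedge b)^2d\bar\nu\le C\Theta$, since $\varphi(\zeta)\ge c(\zeta\wedge1)$ for $\zeta>0$.

**Step 1: Moments of the profiles.** For $2\le q\le p$, let $\sigma_q(t)=\int\|S_z\|_{q,t}^q\,\bar\nu(dz)$. If $|z|\le b$ or $t\ge2s$, then (8) and the heat kernel bound give
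$$\|S_z(t)\|_q^q\le C(|z|\wedge b)^q(t+\epsilon^2)^{-d(q-1)/2}.$$
For the remaining range, we interpolate between $\|S_z\|_{1,t}\le|z|t$ and $\|S_z\|_{p,t}^p\le|z|$. Together,
$$\sigma_q(t)\le Cb^{q-\alpha}\int_0^t(t'+\epsilon^2)^{-d(q-1)/2}dt'+Cb^{1-\alpha}(t\wedge s)^{(p-q)/(p-1)}.$$
In particular $\sigma_p(T)<\infty$.

Let $q<p$. In the critical case, the right side is $o(1)\,t^{(3-q)/4}$. Otherwise, for any small $\kappa>0$, it is at most
$$C(t/\epsilon^2)^\kappa\big(b^{q-\alpha}+b^{-\alpha}\epsilon^{d+2-\beta q}\big).$$
By (3), both terms in the bracket are positive powers of $\epsilon$ for $2\le q\le p-1$, and also for slightly larger $q$. So in all cases there are $q\in(p-1,p)$ and $\kappa>0$ with
$$\bar\sigma(t):=\sigma_2(t)+\sigma_q(t)+b^{1-\alpha}(t\wedge s)\le o(1)\,t^\kappa\qquad(t\le T). \tag{12}$$

**Step 2: The effective control.** Let $s_z=s\,\mathbb I_{|z|>b}$ and $\hat S_z=S_z\mathbb I_{t\ge s_z}$. Consider the measure on $Q_T$
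$$k_z=(\partial_t-\Delta)\hat S_z=\delta_{s_z}\otimes S_z(s_z)-F(S_z)\mathbb I_{t>s_z}.$$
Its total variation is at most $2|M_z(s_z)|\le C(|z|\wedge b)$. Its total mass is $M_z(T)=(1+o(1))b\varphi(z/b)$.

Outside a fixed neighborhood of the origin, $S_z(s_z)$ vanishes if $|z|\le b$, and is exponentially small by (9) otherwise. Hence $|\hat S_z|\le C(|z|\wedge b)$ away from the space-time origin, and the variation of $k_z$ there is $o(|z|\wedge b)$, uniformly in $z$.

With $*$ denoting space-time convolution, set
$$D=\int\hat S_z*\psi(\cdot,\cdot,z)\,\bar\nu(dz),\qquad\tilde g=(\partial_t-\Delta)D=\int k_z*\psi(\cdot,\cdot,z)\,\bar\nu(dz).$$
The Young and Cauchy–Schwarz inequalities give $\|\tilde g\|_{2,T}+\|g\|_{2,T}\le C$. For $\chi\in C_c((0,T)\times\mathbb T)$, the properties of $k_z$ give
$$|\langle\tilde g-g,\chi\rangle|\le o(1)\int_{Q_T}\int(|z|\wedge b)|\psi|\,d\bar\nu=o(1),$$
and this bound is deterministic. By Lemma 2, $\|\Gamma_v(\tilde g)-\Gamma_v(g)\|_{1,T}\to0$ uniformly. Note that $\tilde g=0$ if $\psi=0$.

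**Step 3: Subtracting the profiles.** Let $a_i(t,x)=S_{z_i}(t-t_i,x-y_i)\mathbb I_{t\ge t_i}$ and $W=\sum_ia_i-D$. The sum over small kicks converges, because its compensated version converges in $L^2$ and its compensator converges by Cauchy–Schwarz. The series $\sum_iF(a_i)$ converges in $L^1(Q_T)$, since $\sigma_p(T)<\infty$. The kicks cancel in $w=u-W$:
$$(\partial_t-\Delta)w=f(w+W)+\sum_iF(a_i)+\tilde g.$$

Let $\xi=\Gamma_v(\tilde g\,\mathbb I_{|\tilde g|\le K})$. The discarded part of $\tilde g$ has $L^1$ norm at most $C/K$. So (4) gives
$$\sup_{t\le T}\|w_t-\Gamma_v(\tilde g)_t\|_1\le C\big(K^{-1}+\|W\|_{1,T}+\|R\|_{1,T}\big),\qquad R=F(W+\xi)-F(\xi)-\sum_iF(a_i).$$
We will prove, for each $(t,x)$, that
$$\mathbf E|W|\le C\bar\sigma(t)^{1/2},\qquad\mathbf E|R|\le C_K\,t^{-1}\bar\sigma(t)^{1/2}. \tag{13}$$
By (12), both bounds are integrable over $Q_T$ with integral $o(1)$. In particular $W\in L^p(Q_T)$, as (4) requires. Letting $\epsilon\downarrow0$ and then $K\to\infty$ gives $\sup_t\mathbf E\|u_t-\Gamma_v(\tilde g)_t\|_1\to0$ uniformly, which with Step 2 proves the proposition.

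**Step 4: Proof of (13).** Fix $(t,x)$. Write $W=W'+W''$, where $W''=\sum a_i\mathbb I_{|a_i|>1}$.

Since $S_z$ is odd in $z$, only $\psi$ contributes to the compensator of $\sum a_i\mathbb I_{|a_i|\le1}$. This compensator differs from $D$ by at most $\sigma_2(t)+Cb^{1-\alpha}(t\wedge s)$. The compensated sum is the terminal value of a martingale, indexed by the kick time, with jumps at most $1$ and predictable variation at most $2\sigma_2(t)$. Thus $\mathbf E|W'|^2\le C\bar\sigma(t)$, and Bernstein's martingale inequality bounds all moments of $W'$.

Because $1+\psi\le2$, the terms of $W''$ are among the values $\bar a_j$, with $|\bar a_j|>1$, produced by the points of $\bar N$ with $x'\le2$. These form a Poisson process. Their number $n$ has mean at most $2\sigma_2(t)$, and $A=\sum|\bar a_j|$ is either $0$ or larger than $1$. The Mecke formula gives
$$\mathbf EA^q\le\mathbf E\Big[n^{q-1}\sum_j|\bar a_j|^q\Big]\le C\sigma_q(t),\qquad\mathbf E\Big[n^{p-1}\sum_{j\ne l}|\bar a_j|^{p-1}|\bar a_l|\Big]\le C\sigma_q(t)^2.$$

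By (7), $|\xi|\le B:=C_Kt^{-1/(p-1)}$, and we may take $B\ge1$. We split $R$ into four terms:
$$\begin{aligned}
|F(W+\xi)-F(W'')-F(W'+\xi)|&\le CA^{p-1}(B+|W'|)^{p-1},\\
|F(W'+\xi)-F(\xi)|&\le C|W'|(B+|W'|)^{p-1},\\
\Big|F(W'')-\sum_{|a_i|>1}F(a_i)\Big|&\le Cn^{p-1}\sum_{j\ne l}|\bar a_j|^{p-1}|\bar a_l|,\\
\sum_{|a_i|\le1}|F(a_i)|&\le\sum_ia_i^2 .
\end{aligned}$$
The first line uses $|F(x+y)-F(x)-F(y)|\le C(|x|^{p-1}|y|+|x||y|^{p-1})$. The third follows by expanding around the largest term. Since $p-1<q<2(p-1)$, Hölder's inequality now gives (13). ∎

### C.2 Proof of Theorem 1

Compactness of the sublevel sets follows from Lemma 2. Let $\Psi:L^1(Q_T)\to[0,C_1]$ be $C_1$-Lipschitz. We show that, uniformly in $v$ and $\Psi$,
$$-\Theta\log\mathbf E_ve^{-\Psi(u)/\Theta}=\inf(I_v+\Psi)+o(1). \tag{14}$$
The first bound of the theorem then follows with $\Psi=(a+\gamma+1)\min\{1,\|\cdot-\xi\|_{1,T}/\delta\}$. The second follows with $\Psi=a\,(1-\operatorname{dist}(\cdot,\{I_v\le a\})/\delta)_+$.

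Take $\bar\nu=\nu^\eta$ in Section 3.1, and let $N^\phi$ be the set of kicks selected by $\phi$. Put $\ell(x)=x\log x-x+1$ and $\mathcal L(\phi)=\int_{Q_T}\int\ell(\phi)\,d\bar\nu$. Theorem 2.1 of Budhiraja et al. [2011] states that, for bounded measurable $\mathcal G$,
$$-\log\mathbf Ee^{-\mathcal G(N^1)}=\inf_\phi\mathbf E[\mathcal L(\phi)+\mathcal G(N^\phi)],$$
with the infimum over predictable $\phi\ge0$. So the left side of (14) equals $\inf_\phi\mathbf E[\Theta\mathcal L(\phi)+\Psi(u^\phi)]$.

**Lower bound.** We may assume $\mathbf E\,\Theta\mathcal L(\phi)\le C_1$. Resetting $\phi$ to $1$ when the running cost reaches $K$ increases the objective by at most $C_1^2/K$. So it suffices to treat $\Theta\mathcal L(\phi)\le K$ almost surely, for fixed $K$.

Let $\theta=(b/\Theta)^{1/2}\to0$ and $\psi=(\phi-1)\wedge\theta$. Since $\ell'(x)=\log x$ and $\ell''(x)=1/x$,
$$\psi^2\le2(1+\theta)\ell(\phi),\qquad0\le\phi-1-\psi\le\ell(\phi)/\log(1+\theta).$$
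Thus $N^\phi$ has on average at most $CK/(\Theta\theta)$ more kicks than $N^{1+\psi}$. By (6) and (8), each of them moves the path by at most $Cb$ in $L^1(Q_T)$. Therefore
$$\mathbf E\|u^\phi-u^{1+\psi}\|_{1,T}\le CK\theta\to0.$$

Proposition 2 applies to $\psi$. By Cauchy–Schwarz, its control satisfies $\|g\|_{2,T}^2\le2(1+\theta)\Theta\mathcal L(\phi)$. So the objective is at least
$$\mathbf E\big[\tfrac12\|g\|_{2,T}^2+\Psi(\Gamma_v(g))\big]-o(1)\ge\inf(I_v+\Psi)-o(1).$$

**Upper bound.** Truncate a nearly optimal control $g$ at level $K$. This does not raise its cost, and moves $\Gamma_v(g)$ by $O(1/K)$. Take $\phi=1+\psi$ with $\psi=g\,b\varphi(z/b)/\Theta$. Then $|\psi|\le Kb/\Theta\to0$, so $\Theta\mathcal L(\phi)=\frac12\|g\|_{2,T}^2+o(1)$. The control in Proposition 2 is exactly $g$, which proves (14). ∎

## D Proofs of Theorems 2 and 3

### D.1 Finiteness of $\mathcal J$ and proof of Theorem 3

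**Finiteness.** If $\epsilon>0$, finitely many translates of $\rho_\epsilon$ have a strictly positive sum. Large multiples of them switch.

If $\epsilon=0$, apply $n$ equally spaced kicks of size $(m_+-m_-)L/n$ at time $0$. The solution is $Y+w$ with $w_0=m_+$ and
$$Y_t(x)=(m_+-m_-)Z(n^2t,nx),\qquad Z(t)=Le^{t\Delta}\delta_0-1.$$
Here $\|Y\|_{p,1}^p\le Cn^{-2}/(3-p)$ and $\|Y_1\|_1\to0$ as $n\to\infty$. By (4) with $u'\equiv m_+$, the kicks switch once $n\ge C(3-p)^{-1/2}$. The constants are uniform in the range of part 2, which proves its upper bound.

**Positivity of $r$ and the lower bound in part 2.** Let $m=(m_-+m_0)/2$ and $\kappa=m-\Phi_1m>0$. Let $u^{(n)}$ start at $m_-$ and receive only the forcing before time $n$. Then
$$u^{(n+1)}_{n+2}\le u^{(n)}_{n+2}+\vartheta.$$
For a control, $\vartheta=C\iint|g|$ by (5). For $k$ kicks with $\epsilon=0$, $\vartheta=Ck\sqrt{3-p}$ by (6) and (11). If $\vartheta\le\kappa$, induction gives $u^{(n)}_{n+1}\le m$ for all $n$, so the forcing does not switch. Clearly $r<\infty$.

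**Upper bound in part 1.** By comparison and openness of $\mathcal B_+$, the infimum defining $r$ may be taken over bounded controls $0\le g\le K$. Fix such a control and $\zeta>0$. Apply Proposition 2 with $\alpha$ close to $1$ and
$$\bar\nu=\frac{K}{b\varphi(\zeta)}(\delta_{b\zeta}+\delta_{-b\zeta}),\qquad1+\psi=\frac gK\,\mathbb I_{z>0}.$$
The hypotheses hold because $\Theta=O(b)$ and $\bar\nu$ has mass $O(1/b)$. The effective control is $g$.

Taking $T$ large, we see that with probability tending to one the solution is in $\mathcal B_+$ at some time after the support of $g$, when all kicks have occurred. The number of kicks is Poisson with mean $\iint g/(b\varphi(\zeta))$. So $\limsup\mathcal Jb\le\iint g/\varphi(\zeta)$. Let $\zeta\to\infty$ and optimize over $g$.

**Lower bound in part 1.** Take $\mathcal J$ kicks that switch. They are positive, by minimality and comparison. Let $a_i$ be their profiles, as in Appendix C. Fix $\delta,t_0>0$. For $x\ge m_-$ and $a\ge0$,
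$$F(x+(1+\delta)a)-F(x)\ge\big((1+\delta)a-|m_-|\big)_+^p\ge(1+\delta)a^p-C_\delta a. \tag{15}$$

Let $\chi_i(t)$ equal $1$ until time $t_i+t_0$, decrease linearly to $0$ at time $t_i+2t_0$, and vanish afterwards. Set
$$g=\sum_i\big((1+\delta)|\chi_i'|+C'_\delta\,\mathbb I_{t\le t_i+2t_0}\big)a_i,\qquad\bar u=\Gamma_{m_-}(g)+(1+\delta)\sum_i\chi_ia_i.$$
For large $C_\delta'$ and small $\epsilon$, the function $\bar u$ is a supersolution of the kicked equation. To check this, add the terms $(1+\delta)\chi_ia_i$ one at a time to $\Gamma_{m_-}(g)\ge m_-$. Use (15) when $t\le t_i+t_0$. At later times, use the monotonicity of $F$ and the bound $a_i\le1$, which follows from (8).

Hence $g$ switches. Proposition 1 and (8) give
$$r\le\iint g\le\mathcal Jb\,\big(1+\delta+CC'_\delta t_0+o(1)\big).$$
Let $\epsilon$, $t_0$ and $\delta$ tend to zero, in this order. ∎

### D.2 Proof of Theorem 2

Call a kick *tiny* if $|z|\le\sqrt\eta$.

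**Lemma 3.** *Fix $T\in\mathbb N$ and $\delta>0$. With probability $1-o(\lambda^{\mathcal J})$, uniformly in the initial state, deleting all tiny kicks changes each of $u_1,\dots,u_T$ by at most $\delta$ in $L^1$. For every sufficiently small fixed $\theta>0$, the same holds for deleting all kicks with $|z|\le\theta$.*

*Proof.* Non-tiny kicks arrive at rate $O(\eta^{\alpha/3})$. With probability $1-o(\lambda^{\mathcal J})$, there are at most $4\mathcal J$ of them in $[0,T]$. By (6), the second claim therefore follows from the first.

Condition on the non-tiny kicks, and cut $[0,T]$ at their times. By (5), it suffices to bound the error created on one piece. Put the time origin at its start. Let $Y$ be the convolution of the tiny kicks after that time, and let $\xi$ be the deterministic solution from the same state. By (4) and (7), whatever this state is,
$$\|u_t-\xi_t\|_1\le\|Y_t\|_1+C\int_0^T\|Y_s\|_1\frac{ds}s+C\|Y\|_{p,T}^p.$$

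We use the Hoffmann-Jørgensen inequality (Ledoux and Talagrand [1991, Theorem 6.20]). For independent centered vectors in a Banach space, it gives
$$\mathbf E\Big\|\sum X_i\Big\|^m\le C_m\Big(\mathbf E\Big\|\sum X_i\Big\|\Big)^m+C_m\sum\mathbf E\|X_i\|^m.$$
It passes to symmetric Poisson sums by approximation. For $m\ge2$ we have $\int_{|z|\le\sqrt\eta}|z|^m\nu^\eta(dz)\le C\eta^{m/2}$. The $L^2$ isometry gives $\mathbf E\|Y_t\|_1\le C\sqrt\eta\,t^{1/4}$, and type 2 gives $\mathbf E\|Y\|_{p\vee2,T}\le C\sqrt\eta$. So for $m\ge4$,
$$\mathbf E\|Y_t\|_1^m\le C_m\eta^{m/2}t,\qquad\mathbf E\|Y\|_{p,T}^m\le C_m\eta^{m/2}.$$
By the Minkowski and Markov inequalities, the error exceeds a fixed level with probability $O(\eta^{m/2})$, for every $m$. ∎

**Step 1: Fewer than $\mathcal J$ kicks are forgotten uniformly.** Choose $h'>h$ with the same $\mathcal J$, and let primes refer to $h'$. Then $m_-'>m_-$ and $\mathcal B_+\subset\mathcal B'_+$.

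The compact set $K=\overline{\Phi_1(L^1)}\setminus\mathcal B_+'$ lies in $\mathcal B_-$. Indeed, $\Phi'_1v>\Phi_1v$, so if $v\notin\mathcal B_-$, then Lemma 1 gives $\Phi_1'v\in\mathcal B_+\subset\mathcal B'_+$.

Choose $\delta\le\varrho$ such that $\Phi_1v\le m'_-$ on $A=\{v:\|v-m_-\|_1\le\delta\}$. Suppose a deterministic solution starts in $A$ and receives at most $\mathcal J-1$ kicks, all after time $1$. From time $1$ on, it lies below the $h'$-solution from $m_-'$ with the same kicks. So it never enters $\mathcal B'_+$, and one time unit after its last kick it is in $K$. Hence there is an integer $T_0$, independent of the kicks, with the following property.

**(R)** *Such a solution stays at distance more than $2\varrho$ from $m_+$. It is within $\delta/2$ of $m_-$ at all times at least $T_0$ after its last kick, or after time $0$ if there is none.*

By Lemma 3, a solution started in $\mathcal B_-$ reaches $A$ at a fixed time before $\tau$, with probability tending to one. So we assume $v\in A$. All estimates below are uniform over $A$.

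**Step 2: No transition before the first burst.** Fix an integer $T_1\ge T_0+2$, and let $T=(\mathcal J+2)T_1$. Choose $\theta$ as in Lemma 3, with accuracy $\delta/2$. Call a kick *big* if $|z|>\theta$. A *burst* is a run of $\mathcal J$ consecutive big kicks with gaps at most $T_1$. Let $\sigma$ be the starting time of the first burst, and let $\omega$ be its configuration, shifted to start at time $0$.

Let $\Lambda$ be the finite restriction of $\mathbf C$ to gaps at most $T_1$ and sizes $|z_i|>\theta$. Then
$$(\lambda^{\mathcal J}\sigma,\omega)\Rightarrow\mathrm{Exp}(|\Lambda|)\otimes\Lambda/|\Lambda|. \tag{16}$$
To see this, cut time into independent blocks of length $\lambda^{-1/2}$. Since $\lambda^{-1}\nu^\eta\to\nu_\alpha$ on $\{|z|>\theta\}$, a block contains a burst with probability $(1+o(1))\lambda^{\mathcal J-1/2}|\Lambda|$. Given this, it contains no further big kick with probability $1-O(\lambda^{1/2})$, and the law of the burst tends to $\Lambda/|\Lambda|$. The expected number of bursts that straddle two blocks before time $O(\lambda^{-\mathcal J})$ is $O(\lambda^{1/2})$.

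With probability tending to one, $[0,T]$ contains no big kick, and the conclusion of Lemma 3 holds on every window $[n,n+T]$ with $n\le\sigma$. Work on this event. Call an integer $n\ge T_0$ *quiet* if $(n-T_0,n]$ contains no big kick. We claim that, for every integer $n\le\sigma$, we have $\|u_n-m_+\|_1>\varrho$, and $u_n\in A$ if $n$ is quiet.

For $n\le T$, apply (R) from time $0$. For larger $n$, use induction. If $(n-2T_0,n]$ contains no big kick, apply (R) from the quiet time $n-T_0$. Otherwise, take the maximal run with gaps at most $T_1$ that ends with the last big kick before $n$. It has at most $\mathcal J-1$ kicks. If it starts at $t_1$, then $\lfloor t_1\rfloor-1$ is quiet and within $T$ of $n$, and we apply (R) from there. This proves the claim, and so $\tau>\sigma$.

**Step 3: The outcome of the burst.** Let $u^\omega$ be the solution from $m_-$ driven by $\omega$. Fix integers $R\ge R'\ge T$. By a first moment bound, with probability tending to one no non-tiny kick outside the burst falls within $2R$ of $\sigma$. Step 2 then puts $u_{\lfloor\sigma\rfloor-R}$ in $A$.

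Apply Lemma 3 on all windows of length $2R$, with arbitrarily small accuracy. Since $\Phi_t(A)$ shrinks to $m_-$, letting $R\to\infty$ gives
$$\max_{\sigma<n\le\sigma+R'}\|u_n-u^\omega_{n-\sigma}\|_1\to0\quad\text{in probability}. \tag{17}$$

The conditions $u^\omega\to m_+$ and $u^\omega\to m_-$ are both open in $\omega$ by (4), and the convergence is locally uniform. If all coordinates except $z_{\mathcal J}$ are fixed, Lemma 1 leaves at most one value of $z_{\mathcal J}$ for which neither holds. So one of them holds $\Lambda$-almost everywhere.

In the second case, $u^\omega$ never enters $\mathcal B_+$. Before the last kick, this follows from the minimality of $\mathcal J$. By (16) and (17), outside an event whose probability vanishes as $\eta\downarrow0$ and then $R'\to\infty$, the following hold.

- If $\omega$ switches, then $\sigma<\tau\le\sigma+R'$.
- Otherwise, the chain is in $A$ at the stopping time $\lfloor\sigma\rfloor+R'<\tau$.

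**Step 4: Conclusion.** Switching is an open condition, and it holds for some $\mathcal J$ nonzero kicks. So $C_\Lambda=\Lambda(\omega\text{ switches})$ is positive for large $T_1$ and small $\theta$. By the strong Markov property, $\lambda^{\mathcal J}\tau$ converges in law to a geometric sum of independent $\mathrm{Exp}(|\Lambda|)$ variables, with success probability $C_\Lambda/|\Lambda|$. This law is $\mathrm{Exp}(C_\Lambda)$.

The law of $\tau$ does not involve $T_1$ or $\theta$. Hence $C_\Lambda$ takes the same finite value for all large $T_1$ and all $\theta\le\theta_0(T_1)$. By monotone convergence, this value is $C^*$.

For the mean, start from an arbitrary state. By Lemma 3, $u_n\wedge m_-\in A$ at a fixed large time $n$, with probability tending to one. The solution restarted from $u_n\wedge m_-$ stays below $u$. Once it enters the target ball, $u$ enters within a bounded time with probability tending to one, again by Lemma 3. So $\inf_{v\in L^1}\mathbf P_v(\tau\le\lambda^{-\mathcal J})\ge c>0$ for small $\eta$. This makes $\lambda^{\mathcal J}\tau$ uniformly integrable. ∎

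## E Proofs of Theorem 4 and Proposition 3

### E.1 Proof of Theorem 4

Let $\tau'=\inf\{t\ge0:\|u_t-m_+\|_1<\varrho\}\le\tau$. By Proposition 2 and the strong Markov property, there is $T_1$ such that, given the past up to $\tau'$, with probability at least $1/2$,
$$\tau\le\tau'+T_1+1\qquad\text{and}\qquad\int_{\tau'+T_1}^{\tau'+T_1+1}\|u_t-m_+\|_1\,dt<\varrho. \tag{18}$$

**Upper bound.** Let $a>2\mathcal H$, and take a path $\gamma$ from $m_-$ to $m_+$ with $2\sup\mathcal E(\gamma)<a$. Let $\theta^*$ be the first parameter with $\gamma_{\theta^*}\notin\mathcal B_-$, and put $v^*=\Phi_1\gamma_{\theta^*}$. Given a small $\kappa>0$, choose $\theta<\theta^*$ so that $v^\circ=\Phi_1\gamma_\theta\ge v^*-\kappa$. Then choose $T'$ with $\Phi_{T'}v^\circ\le m_-+\kappa$.

The reversed flow $\xi_t=\Phi_{T'-t}v^\circ$ is produced by the control $2\partial_t\xi$. Its cost is
$$2\mathcal E(v^\circ)-2\mathcal E(\Phi_{T'}v^\circ)\le2\sup\mathcal E(\gamma).$$
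Also, for bounded $w$, the constant control $C\kappa$ lifts any state above $w-\kappa$ to a state above $\Phi_1w+\kappa$ in unit time. This holds because $\Phi_tw+(2t-1)\kappa$ is then a subsolution.

From an arbitrary initial state, do the following.

1. Flow until the state is above $m_--\kappa$.
2. Lift it above $m_-+\kappa$.
3. Apply the control $2\partial_t\xi$, which brings it above $v^\circ\ge v^*-\kappa$.
4. Lift it above $\Phi_1v^*+\kappa$, which lies in $\mathcal B_+$ by Lemma 1, and then flow.

For small $\kappa$, this is one control of cost less than $a$. For some $T$, it keeps every solution within $\varrho/2$ of $m_+$ during $[T-1,T]$. Theorem 1 gives $\inf_v\mathbf P_v(\tau'\le T)\ge e^{-a/\Theta}$. By (18) and the Markov property, $\mathbf E_v\tau\le Ce^{a/\Theta}$.

**Lower bound.** Let $0<a/2<\mathcal H'<\mathcal H$. Let $K$ be the $L^1$-closure of the set of states joined to $m_-$ by a path of energy at most $\mathcal H'$. It is compact.

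We claim that $K\subset\mathcal B_-$. Suppose $w\in K\setminus\mathcal B_-$, and fix a small $\kappa>0$. For a nearby state $w'$ joined to $m_-$ in this way, $\Phi_1w'+\kappa>\Phi_1w$. By Lemma 1, $\Phi_1w'+\kappa\in\mathcal B_+$. Join $m_-$ to $w'$, flow for unit time, add constants up to $\kappa$, and flow again. This path reaches $m_+$ with energy at most $\mathcal H'+C\kappa<\mathcal H$, a contradiction.

The energy identity, with approximation and lower semicontinuity, gives
$$\mathcal E(\Gamma_w(g)_t)\le\mathcal E(w)+\tfrac14\|g\|_{2,t}^2.$$
Let $A=\{v:\|v-m_-\|_1\le\delta\}$ with $\delta$ small. Take $v\in A$, a control $g$ of cost at most $a$, and $\xi=\Gamma_v(g)$. Then $\Gamma_{m_-}(g)$ stays in $K$. By (5), $\xi$ is within $e\delta$ of it on $[0,1]$, and $\xi_1\le\Gamma_{m_-}(g)_1+C\delta$ pointwise. Adding constants up to $C\delta$ changes the energy by $O(\delta)$. So $\xi_t$ lies below an element of $K$ for all $t\ge1$, and $\xi$ never leaves $\mathcal B_-$.

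Choose $T_0$ such that, from time $T_0$ on, the flow from any state below $K$ is within $\delta/4$ of $m_-$. Among $n$ consecutive windows of length $T_0+1$ after time $1$, one carries cost at most $a/n$. For large $n$, (5) shows that $\xi$ is within $\delta/2$ of $m_-$ during the last unit of that window. Put $T=1+n(T_0+1)$.

Let $G$ be the event that $u$ is within $(\delta\wedge\varrho)/2$ of $\{I_v\le a\}$ in $L^1(Q_{T+T_1+1})$. On $G$, the process visits $A$ during $[1,T]$. On $G\cap\{\tau'\le T\}$, the second part of (18) fails. Hence $\mathbf P_v(\tau'\le T)\le2\mathbf P_v(G^c)$.

Fix $a'<a$. By Theorem 1, from any $v\in A$ the process returns to $A$ at a time in $[1,\tau')$ with probability at least $1-3e^{-a'/\Theta}$. Iterating gives
$$\mathbf P_v(\tau\le k)\le3ke^{-a'/\Theta}.$$
Finally, by Proposition 2, a solution started in $\mathcal B_-$ reaches $A$ before $\tau$ with probability tending to one. Let $a'\uparrow2\mathcal H$. ∎

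### E.2 Proof of Proposition 3

The rescaled field $V(t,x)=\epsilon^\beta u(\epsilon^2t,\epsilon x)$ has drift $\Delta V-F(V)+\epsilon^2V+\epsilon^{2+\beta}h$. Its kicks have shape $\rho$ and intensity $\varpi\,dt\,dy\,\nu_\alpha(dz)$, where
$$\varpi=\eta^\alpha\epsilon^{d+2-\alpha(d-\beta)}.$$
By hypothesis, $\varpi$ is bounded and $\varpi/\epsilon^2\to\infty$.

**Step 1: A moment bound.** Let $V^0$ start from $0$. Apply Itô's formula to $\int(1+(V^0)^2)^{1/2}$. The Laplacian contributes a nonpositive term. The jumps contribute at most $C\int(z^2\wedge|z|)\,\nu_\alpha(dz)<\infty$ per unit volume and time. Translation invariance then gives $\int_0^3\mathbf E|V^0(t,x)|^pdt\le C$. By the differential inequality preceding (6), $|V-V^0|\le C$ for $1\le t\le3$. So, for every initial state,
$$\int_1^3\sup_x\mathbf E|V(t,x)|^{p-1}dt\le C.$$

**Step 2: The field is often of order one.** We show that there are $\kappa,c>0$ with $\mathbf P(|V(t,x)|\ge\kappa)\ge c\varpi$ for all $t\in[2,3]$ and all $x$.

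Let $V^+$ be the solution with one extra independent kick, drawn from the normalized intensity on $[1,3/2]\times B(x,1)\times[1,2]$. The difference $V^+-V$ is nonnegative and bounded. It solves a linear heat equation with killing rate at most $C(1+|V|^{p-1})$. The Feynman–Kac formula and Jensen's inequality give $(V^+-V)(t,x)\ge ce^{-X}$. Here $X$ is the time integral of this bound on the rate, averaged over a path law independent of $V$. Step 1 gives $\mathbf EX\le C$.

So, for some $\kappa>0$, one of $|V(t,x)|$ and $|V^+(t,x)|$ is at least $\kappa$ with probability at least $1/4$. In the first case we are done. In the second, let $n$ count the kicks in the box above, and let $E=\{|V(t,x)|\ge\kappa\}$. The Mecke formula gives, for any $n_0$,
$$\tfrac14\mathbf En\le\mathbf E[n\,\mathbb I_E]\le n_0\mathbf P(E)+\mathbf En\cdot\mathbf P(n\ge n_0).$$
Since $\mathbf En=c\varpi$ is bounded, a large $n_0$ proves the claim.

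**Step 3: Contraction.** By comparison, it suffices to consider $V\le V'$. The difference $k=e^{-\epsilon^2t}(V'-V)$ solves $\partial_tk=\Delta k-qk$, with $q\ge c|V|^{p-1}$. Let
$$\mathcal D=\|k_0\|_1-\|k_3\|_1=\int_0^3\!\!\int qk.$$
For $t\le3$, the function $e^{t\Delta}k_0-k_t$ is nonnegative and has mass at most $\mathcal D$. On $\{|V|\ge\kappa\}$ we have $k\le Cqk$. Therefore
$$\int_2^3\!\!\int e^{t\Delta}k_0\ \mathbb I_{|V|\ge\kappa}\le C\mathcal D.$$
Step 2 now gives $\mathbf E\|k_3\|_1\le(1-c\varpi)\|k_0\|_1$. Iterating and undoing the scaling,
$$\mathbf E\|u_t-u_t'\|_1\le e^t(1-c\varpi)^{\lfloor t/3\epsilon^2\rfloor}\|v-v'\|_1\to0.\qquad∎$$
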